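# Summable weights are necessary for V-mapping algorithms in a strictly convex, uniformly smooth space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several algorithms for variational inequalities with infinitely many fixed point constraints use the V-mappings $V_k=T^1\cdots T^k$, where $T^i=(1-\alpha_i)I+\alpha_iT_i$ and $\sum\alpha_i<\infty$. We construct a strictly convex, 2-uniformly smooth renorming of $\ell_2$ in which this summability condition cannot be weakened. For every nonsummable sequence in $(0,1)$, there are nonexpansive mappings with a common fixed point, and admissible step sizes, for which the implicit and explicit algorithms do not converge to a solution, even weakly. If $\inf\alpha_i>0$, the steps $1/(k+1)$ already fail. In contrast, the explicit convergence theorem needs no summability if the space is also uniformly convex or has a weakly continuous duality map.

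## 1. Introduction

Let $X$ be a real smooth Banach space with normalized duality map $J$. Let $Q_C$ be a sunny nonexpansive retraction onto a closed convex set $C\subset X$. Given $A,B:C\to X$ and $\varpi,\varsigma>0$, the general system of variational inequalities asks for $x^*,y^*\in C$ with
$$\langle \varpi Ay^*+x^*-y^*,J(x-x^*)\rangle\ge0,\qquad \langle \varsigma Bx^*+y^*-x^*,J(x-y^*)\rangle\ge0\qquad(x\in C).$$
Its solutions correspond to the fixed points of $G=Q_C(I-\varpi A)Q_C(I-\varsigma B)$. With further constraints given by nonexpansive mappings $T_i:C\to C$, the solution set becomes
$$\mathcal F=\operatorname{Fix}(G)\cap\bigcap_{i\ge1}\operatorname{Fix}(T_i).$$

Infinite families are often handled by the W-mappings of Shimoji and Takahashi [9]. Buong and Phuong [4] used instead the products
$$V_k=T^1T^2\cdots T^k,\qquad T^i=(1-\alpha_i)I+\alpha_iT_i,\qquad \alpha_i\in(0,1),\tag{1}$$
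under the condition
$$\sum_{i\ge1}\alpha_i<\infty .\tag{2}$$
For a suitable strongly accretive $F$, they studied the iteration
$$x_k=V_k(I-\tau_kF)x_k.\tag{3}$$
Put $S_k=[\iota_kQ_C(I-\varpi_kF)+(1-\iota_k)V_k]G$. The paper [1] treats the implicit and explicit algorithms
$$x_k=\tau_kf(x_k)+(1-\tau_k)S_kx_k,\tag{4}$$
$$x_{k+1}=\tau_kf(x_k)+(1-\tau_k)S_kx_k,\tag{5}$$
with parameters in $[0,1]$, under the following assumptions.

**(H)** $X$ is reflexive and strictly convex, and it is uniformly smooth or has a weakly continuous duality map. The mapping $G$ is nonexpansive and $\mathcal F\neq\emptyset$. The mapping $f:C\to C$ is a contraction with constant $\varrho\in(0,1)$. The mapping $F$ is $\nu$-strongly accretive and $\upsilon$-strictly pseudocontractive, with $\nu+\upsilon>1$.

For (5), the parameter conditions are:

- (C1) $0<\tau_k\le1-\varrho$ for large $k$, and $\sum\tau_k=\infty$;
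- (C2) $0<\liminf\iota_k\le\limsup\iota_k<1$;
- (C3) consecutive differences of $\tau_k/(1-(1-\tau_k)\iota_k)$ tend to zero;
- (C4) $\sum\varpi_k<\infty$ or $\varpi_k/\tau_k\to0$.

Assuming also (2), Theorem 3.2 of [1] says that (5) converges strongly to a point of $\mathcal F$ exactly when
$$\tau_k\|(I-f)x_k\|+\|(I-G)x_k\|\to0.\tag{6}$$
Theorem 3.1 of [1] is a similar statement for (4).

We ask how far (2) can be relaxed. The proofs in [1] use it to obtain a limit of the mappings $V_k$. For W-mappings, the weights for which such a limit exists are examined in [12, Proposition 3.3]. Divergence of $V_k$ does not settle our question, because the iterates may still converge. Indeed, Theorem 3.2 below removes (2) from the explicit theorem when $X$ is uniformly convex or has a weakly continuous duality map.

Our main result, Theorem 3.1, shows that under (H) alone no relaxation is possible. One space supplies a counterexample for every nonsummable sequence, with $C=X$, $G=I$, and mappings and step sizes that depend on the sequence. We know of no earlier example of this kind.

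The renorming tools, Minkowski sums and the addition of a weak Hilbertian norm, are classical [5]. The proof of Theorem 3.2 uses the subsequence method of Maingé [7] and, in the uniformly convex case, the idea of strong nonexpansiveness of Bruck and Reich [3].

## 2. Preliminaries and the construction

For a gauge $\varphi$, write $\Phi(s)=\int_0^s\varphi$ and let $J_\varphi$ be the duality map. In the uniformly smooth case we take $\varphi(s)=s$. The first three lemmas are known and are needed only for Theorem 3.2.

**Lemma 2.1** ([6]). *One has $\Phi(\|x+y\|)\le\Phi(\|x\|)+\langle y,J_\varphi(x+y)\rangle$. If $J_\varphi$ is weakly continuous and $a_k\rightharpoonup a$, then for every $v$,*
$$\limsup\Phi(\|a_k-v\|)=\limsup\Phi(\|a_k-a\|)+\Phi(\|a-v\|).$$

**Lemma 2.2** ([2], [11]; see [1, Lemmas 2.4 and 2.6 and the proof of (20)]). *Assume (H), and put $\bar T=\frac12G+\sum_i2^{-i-1}T_i$. Then $\operatorname{Fix}(\bar T)=\mathcal F$, and there is $x^\dagger\in\mathcal F$ with*
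$$\langle f(x^\dagger)-x^\dagger,J_\varphi(p-x^\dagger)\rangle\le0\qquad(p\in\mathcal F).$$
*If $X$ is uniformly smooth, every bounded sequence in $C$ with $a_k-\bar Ta_k\to0$ satisfies $\limsup\langle f(x^\dagger)-x^\dagger,J(a_k-x^\dagger)\rangle\le0$.*

**Lemma 2.3** ([8]). *Let $s_k\ge0$, $\beta_k\in(0,1)$, $\sum\beta_k=\infty$ and $s_{k+1}\le(1-\beta_k)s_k+\beta_k\gamma_k$. Suppose $\limsup\gamma_k\le0$ along every subsequence on which $\liminf(s_{k+1}-s_k)\ge0$. Then $s_k\to0$.*

Our space will have one real coordinate $t$ and infinitely many *levels*. Near a distinguished point $b$, the mappings will lower $t$ appreciably unless each level stores a number close to $1$ in a distant coordinate. Storage has small losses, which are restored by a cycle containing a quarter turn. Nonsummable weights allow quarter turns to occur arbitrarily far out in the product (1).

### 2.1. One level

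Hilbert norms are denoted by $|\cdot|$. Let $H$ be a Hilbert space with orthonormal basis $u_0,u_1,\dots$. Let $E$ be the closed span of $u_1,u_2,\dots$, with elements $e=(e_m)_{m\ge1}$. Let $Z$ be the Hilbert space of square summable sequences $z=(z_m)_{m\ge0}$ in $H$.

Write $[v]_m\in Z$ for the sequence whose only nonzero entry is $z_m=v$, and put $\zeta_m=[u_0]_m$. Orthogonal operators $U$ of $H$ act on $Z$ entrywise. Define
$$\Gamma:Z\to E,\qquad(\Gamma z)_m=\langle z_0+z_m,u_m\rangle .$$
Then $|\Gamma z|\le\sqrt2|z|$. Consider the closed convex symmetric sets
$$D_E=\{e:|e|\le3,\ |e_m-e_n|\le1\text{ for all }m,n\},$$
$$D_Z=\{z:|z|\le2,\ \Gamma Uz\in D_E\text{ for all orthogonal }U\},\qquad D=D_E\times D_Z.$$
Both $D_E$ and $D_Z$ contain the Hilbert ball of radius $1/2$. Throughout, $\ell$ denotes a functional of the form $\ell(e,z)=\ell(e)=e_m-e_n$, where $m=n$ is allowed.

Let $m\ge1$ and $z=a\zeta_m+a'\zeta_0$. By the Cauchy–Schwarz inequality, two coordinates of $\Gamma Uz$ differ by at most
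$$\max\{\sqrt{(a+a')^2+a'^2},\ \sqrt2|a'|\}.$$
Hence
$$[v]_m\in D_Z\ \ (|v|\le1),\qquad \zeta_m-\tfrac23\zeta_0\in D_Z,\qquad \zeta_m-\tfrac13\zeta_0\in\tfrac34D_Z.\tag{7}$$

Give $Y=E\oplus Z$ the norm with unit ball
$$B_Y=(D_E\times\tfrac78D_Z)+\{y:|y|\le\tfrac1{16}\}.$$
If $(e,z)\in B_Y$, then the definition gives
$$e\in\tfrac98D_E,\qquad z\in D_Z,\qquad \{e\}\times\tfrac78D_Z\subset B_Y,\qquad D_E\times\{z\}\subset B_Y.\tag{8}$$
Put $d(y)=\operatorname{dist}_Y(y,D)$. Let $N$ be the norm on $\mathbb R\oplus Y$ with unit ball
$$\{(t,y):t^2+d(y)^2\le1\}.$$
It is equivalent to the Hilbert norm, even in $t$, and invariant under $z\mapsto Uz$. Moreover,
$$N(t,y)\ge N(t,0)=|t|,\qquad |\ell(y)|\le1+\tfrac98d(y),\qquad |\ell(y)|\le3N(t,y).\tag{9}$$

**Lemma 2.4.** *There is $L\ge2$ such that, for all $x,h\in\mathbb R\oplus Y$,*
$$N(x+h)^2+N(x-h)^2\le2N(x)^2+LN(h)^2 .\tag{10}$$

*Proof.* First, the sum $p$ of a 2-uniformly convex norm $p_1$ and a $p_1$-continuous seminorm is 2-uniformly convex. To see this, let $p(x)=p(y)=1$, and let $\hat x,\hat y$ be their $p_1$-normalizations. Then
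$$2-p(x+y)\ge p_1(x)+p_1(y)-p_1(x+y)\ge\min\{p_1(x),p_1(y)\}\,\bigl(2-p_1(\hat x+\hat y)\bigr).$$
The right side dominates a fixed multiple of $p_1(\hat x-\hat y)^2$, and hence of $p(x-y)^2$.

The norm of $Y^*$ is $\frac1{16}|\cdot|$ plus a continuous seminorm. The dual norm of $N$ is
$$(s^2+\|y^*\|_{Y^*}^2)^{1/2}+\sup_{y\in D}\langle y,y^*\rangle.$$
Both are therefore 2-uniformly convex. By duality $N$ is 2-uniformly smooth, which is equivalent to (10); see [5, 10]. ∎

**Lemma 2.5.** *Let $(t,e,z)\in\mathbb R\oplus Y$, $0\le\lambda\le1$ and $m\ge1$.*

(a) *$N(t,\lambda\Gamma z,\lambda z)\le N(t,e,z)$.*

(b) *If $\xi=\lambda t\zeta_m$ or $\xi=\frac t3\zeta_0+\ell(e)(\zeta_m-\frac13\zeta_0)$, then for every $\eta\in Z$,*
$$N(t,e,\xi+\eta)^2\le N(t,e,z)^2+64^2|\eta|^2.$$

*Proof.* (a) The linear map $(e,z)\mapsto\lambda(\Gamma z,z)$ preserves $D$ and, by (8), $B_Y$. So it does not increase $d$.

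(b) By homogeneity and continuity, assume $N(t,e,z)=1$. Write $(e,z)=(e',z')+(e'',z'')$, where $(e',z')\in D$ and $\|(e'',z'')\|_Y=d_0:=d(e,z)$.

The vector $\xi$ is linear in $(t,e)$. Let $\xi'$ and $\xi''$ be its values at $(t,e')$ and $(0,e'')$. Since $|t|\le1$ and $|\ell(e')|\le1$, the vector $\xi'$ is a convex combination of $\pm\zeta_m$ and $\pm(\zeta_m-\frac23\zeta_0)$. Thus $(e',\xi')\in D$. By (7) and (8), $\xi''\in\frac{27}{32}d_0D_Z$.

Put $d_1=\max\{d_0,64|\eta|\}$. Then $\eta\in\frac1{32}d_1D_Z$, so $\xi''+\eta\in\frac78d_1D_Z$. By (8), $\|(e'',\xi''+\eta)\|_Y\le d_1$. Consequently
$$t^2+d(e,\xi+\eta)^2\le\rho^2:=1+64^2|\eta|^2.$$
Since $d(y/\rho)\le d(y)/\rho$ for $\rho\ge1$, the claim follows. ∎

### 2.2. The space

Put $c=1/(1152L)$. For a small $\delta\in(0,1)$ and $j\ge1$, define
$$w_j=\frac{2^{-j}}{200},\qquad\sigma_j=4^{-j},\qquad\Delta_j=\delta\sigma_j^8,$$
$$\lambda_j=\frac{2\Delta_j}{\sigma_j},\qquad\varepsilon_j=\Delta_j^{3/2},\qquad\Lambda_j=\Delta_j^{-1/4},\qquad\mu_j=\frac{\Delta_j}{100}.$$
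Fix $\delta$ so small that, for all $j$,
$$32\Delta_j^4\le\tfrac c4\varepsilon_j\Delta_j^2,\qquad192^2\lambda_j^2+32\Delta_j^4\le\tfrac c2\varepsilon_j\sigma_{j+1}^2,\tag{11}$$
$$\varepsilon_j\Lambda_j\le\mu_{j+1},\qquad \exp(-\Lambda_j)\le\mu_j.\tag{12}$$
This is possible because each ratio of left side to right side tends to zero with $\delta$, uniformly in $j$. In particular, $\lambda_j^2/(\varepsilon_j\sigma_{j+1}^2)=64\sqrt\delta$.

Put $\omega(e)^2=\sum_{m\ge1}2^{-m}e_m^2$ and $\omega(z)^2=\sum_{m\ge0}2^{-m}|z_m|^2$. Let $X_0$ consist of all $x=(t,y^1,y^2,\dots)$, with levels $y^j=(e^j,z^j)\in Y$, for which
$$\|x\|^2=t^2+\sum_{j\ge1}w_j\Bigl[N(t,y^j)^2+\Delta_j^4\bigl(\omega(z^j)^2+\varepsilon_j\omega(e^j)^2\bigr)\Bigr]\tag{13}$$
is finite.

This norm is equivalent to $(t^2+\sum w_j|y^j|^2)^{1/2}$, so $X_0$ is isomorphic to $\ell_2$. Its square is a positive definite quadratic form plus a convex function, so $X_0$ is strictly convex. By summation it satisfies (10) with the same $L$, so $X_0$ is 2-uniformly smooth.

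Put $b=(1,0,0,\dots)$, so that $\|b\|^2=1.005$. For fixed levels, the function $\psi(t)=\|(t,y^1,\dots)\|^2$ is even and convex, and so is $\psi(t)-t^2$. By (10), $\psi(t)-\psi(0)\le Lt^2$. Thus $\psi'(t)\le(\psi(2t)-\psi(0))/t\le4Lt$ for $t>0$, and
$$t_2^2-t_1^2\le\psi(t_2)-\psi(t_1)\le4Lt_2(t_2-t_1)\qquad(0\le t_1\le t_2).\tag{14}$$

### 2.3. The mappings

For $e\in E$, at most one of the numbers $r_m(e)=(e_m-\sup_{n\ne m}e_n)_+$ is positive. Denote it by $r(e)$ and its index by $m(e)$. If all vanish, put $r(e)=0$ and $m(e)=1$.

For $i\ge1$ and $s,\gamma\in(0,1)$, let $\Pi_{i,s,\gamma}:X_0\to X_0$ replace $y^i$ by $0$ and $t$ by $t-4cw_i\gamma\,p(x)$, where
$$p(x)=(t-s)_+-\min\bigl\{(1-\gamma2^{-m(e^i)})(t-s)_+,\ (1-\gamma)r(e^i)\bigr\}.$$
Here and below, components that are not mentioned stay unchanged. Note that $p\ge0$, with equality exactly when $t\le s$.

Let $P_j$ replace $z^j$ by $\Psi_j(x)+\Psi_j^+(x)$, where
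$$\Psi_j(x)=\min\{(t-\sigma_j)_+,r(e^j)\}\,\zeta_{m(e^j)}+\tfrac13\bigl(t-\sigma_j-r(e^j)\bigr)_+\zeta_0,$$
$$\Psi_j^+(x)=\lambda_j\min\{(t-\tfrac{\sigma_j}2)_+,\ \tfrac{\sigma_j}2,\ r(e^{j+1})\}\,\zeta_{m(e^{j+1})}.$$
Define
$$R_j=(1-2\varepsilon_j)P_j+\varepsilon_j\Pi_{j,\sigma_j,\Delta_j/2}+\varepsilon_j\Pi_{j+1,\sigma_j/2,\sigma_{j+1}}.\tag{15}$$
Finally, let $M_j$ replace $y^j$ by $(1-\varepsilon_j)(\Gamma z^j,z^j)$.

All these mappings are Lipschitz. Indeed, each expression involving $m(e)$ is a sum over $m$ of uniformly Lipschitz terms, at most one of which is nonzero at any point. So it suffices to check nonexpansiveness between points whose components $e^i$ are finitely supported.

For any one of the mappings, a segment between two such points splits into finitely many *pieces*, inside which the relevant order relations are constant. Inside a piece, $m(e^i)$ is a constant $m$ and $r(e^i)=\ell(e^i)$ for a fixed $\ell$. We write $h=(h_0,h^1,h^2,\dots)$ for the difference of the endpoints of a piece, and $\partial\Pi$ for the corresponding increment of a mapping $\Pi$.

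**Lemma 2.6.** *On every piece, $\|\partial\Pi_{i,s,\gamma}\|^2\le\|h\|^2-cw_i\gamma^2\Theta$, where*
$$\Theta=\begin{cases}0&\text{if }t\le s,\\ N(h_0,h^i)^2&\text{if }t>s\text{ and }r(e^i)\le t-s,\\ 2^{-m}h_0^2&\text{if }t>s\text{ and }r(e^i)>t-s.\end{cases}$$

*Proof.* Deleting a level does not increase the norm, which settles the case $t\le s$. Let $t>s$ and put $\kappa=4cw_i\gamma$.

Suppose the first term of the minimum in $p$ is strictly smaller than the second. Then $r(e^i)>t-s$, and $h_0$ is multiplied by $1-\kappa\gamma2^{-m}$. The claim follows from (14).

Otherwise $h_0$ is replaced by $h_0'=(1-\kappa)h_0+\kappa(1-\gamma)\ell(h^i)$. We prove the estimate with $\Theta=N(h_0,h^i)^2$, which covers both remaining cases. By homogeneity, assume $N(h_0,h^i)=1$, and put $q=\sqrt{1-h_0^2}$.

Deleting level $i$ lowers $\|h\|^2$ by at least $w_iq^2$. Since $d(h^i)\le q$ and $1-|h_0|\le q$, (9) gives
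$$|h_0'|\le|h_0|+\kappa(3q-\gamma)\le2.$$
If $q\le\gamma/6$, then $|h_0|\ge1/2$ and $|h_0'|\le|h_0|-\kappa\gamma/2$. By (14), the squared norm falls by at least $\kappa\gamma/4=cw_i\gamma^2$.

If $q>\gamma/6$, then by (14) the change of $h_0$ adds at most
$$24L\kappa q=w_i\gamma q/12\le w_iq^2/2.$$
The net decrease is at least $w_i\gamma^2/72\ge cw_i\gamma^2$. ∎

**Lemma 2.7.** *The mappings $M_j$ and $R_j$ are nonexpansive and fix $0$. Every fixed point of $R_j$ has $t\le\sigma_j/2$.*

*Proof.* The assertions about fixed points follow from the definitions and the sign of $p$. For $M_j$, use Lemma 2.5(a) together with
$$\omega(\Gamma z)^2\le2\omega(z)^2,\qquad(1-\varepsilon_j)^2(1+2\varepsilon_j)\le1.$$

For $R_j$, fix a piece. Let $\Theta_1,\Theta_2$ be the quantities of Lemma 2.6 for the two mappings $\Pi$ in (15). Put $\xi_1=\partial\Psi_j$ and $\xi_2=\partial\Psi_j^+$. In the three cases defining $\Theta_1$, the vector $\xi_1$ equals, respectively,
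$$0,\qquad\tfrac{h_0}3\zeta_0+\ell(h^j)(\zeta_m-\tfrac13\zeta_0),\qquad h_0\zeta_m.$$
Each has a form allowed in Lemma 2.5(b), and $\omega(\xi_1)^2\le16\Theta_1$ by (9).

For $\xi_2$ there are three possibilities, with $m$ and $\ell$ now referring to level $j+1$.

1. If $t>\sigma_j/2$ and $r(e^{j+1})$ attains the minimum in $\Psi_j^+$, then $\xi_2=\lambda_j\ell(h^{j+1})\zeta_m$. So $|\xi_2|^2\le9\lambda_j^2\Theta_2$.
2. If $\sigma_j/2<t\le\sigma_j$ and $r(e^{j+1})>t-\sigma_j/2$, then $\xi_2=\lambda_jh_0\zeta_m$. Here $\xi_1=0$ and $\omega(\xi_2)^2\le\Theta_2$.
3. Otherwise $\xi_2=0$.

Apply Lemma 2.5(b), with $\eta=\xi_2$ in case 1 and $\eta=0$ in the other cases. In every case,
$$\|\partial P_j\|^2\le\|h\|^2+w_j\bigl[192^2\lambda_j^2\Theta_2+32\Delta_j^4(\Theta_1+\Theta_2)\bigr].$$
By Lemma 2.6, the other two terms of (15), with their weights, contribute a decrease of at least
$$\varepsilon_jw_j\bigl[\tfrac c4\Delta_j^2\Theta_1+\tfrac c2\sigma_{j+1}^2\Theta_2\bigr].$$
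Convexity of $\|\cdot\|^2$ and (11) give $\|\partial R_j\|\le\|h\|$. Summing over the pieces completes the proof. ∎

## 3. Main results

We first give the counterexample, and then the cases in which (2) can be removed.

**Theorem 3.1.** *Let $C=X=X_0$, $A=B=0$, $f\equiv b$ and $Fx=x-b$. Let $\{\alpha_i\}\subset(0,1)$ satisfy $\sum\alpha_i=\infty$. Then there are nonexpansive mappings $T_i:X_0\to X_0$ and a nonincreasing null sequence $\hat\tau_k\in[\frac1{k+1},\frac12]$ with the following properties.*

(a) *$0\in\mathcal F\subset\{x:t\le0\}$.*

(b) *Let $\tau_k\in[\hat\tau_k,1]$ and $\iota_k,\varpi_k\in[0,1]$. Every sequence generated by (3), (4) or (5) satisfies $\|x_k-b\|<1/2$ for infinitely many $k$. In particular, it does not converge weakly to a point of $\mathcal F$.*

(c) *If $\inf\alpha_i>0$, one can take $\hat\tau_k=1/(k+1)$.*

*Proof.* **Step 1: the family.** Let $R$ be nonexpansive and $\Lambda>0$. Starting at any index, we can find a finite interval of indices and numbers $\beta_i\in(0,\alpha_i]$ with sum $\Lambda$, where $\beta_i=\alpha_i$ except possibly at the last index. On this interval put
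$$T_i=I+\frac{\beta_i}{\alpha_i}(R-I),\qquad\text{so that}\qquad T^i=(1-\beta_i)I+\beta_iR.$$
We call this an *$R$-block of weight $\Lambda$*.

Let $1\le m_1<m_2<\cdots$ be integers, to be chosen below. Rotate the plane spanned by $u_0$ and $u_{m_n}$ through an angle $\vartheta_n$, fixing its orthogonal complement in $H$. Let $U_n$ be the isometry of $X_0$ that applies this rotation to $z^1,\dots,z^n$.

On that plane, a $U_n$-block of weight $\pi/(2\vartheta_n)$ acts as multiplication by the complex number
$$\prod_i\bigl(1+\beta_i(\exp(\mathrm i\vartheta_n)-1)\bigr)=\exp\bigl(\mathrm i\pi/2+O(\vartheta_n)\bigr).$$
Take $\vartheta_n$ to be a sufficiently small absolute multiple of $\mu_n$. The block then acts on $H$ as a linear operator of norm at most one that sends $u_0$ within $\mu_n$ of $u_{m_n}$.

For $n=1,2,\dots$, assign the next unused indices, in increasing order, to:

1. an $R_n$-block of weight $\Lambda_n$;
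2. an $M_n$-block of weight $\Lambda_n$;
3. a $U_n$-block of weight $\pi/(2\vartheta_n)$, whose last index we call $k_n$;
4. the mappings $T_i=I$, for $k_n<i\le10k_n$.

The numbers $k_n$ do not depend on the $m_n$, so we may require $k_n2^{-m_n}\le2^{-n}\Delta_n$. Assertion (a) follows from Lemma 2.7.

**Step 2: almost invariant sets near $b$.** Fix $n$, and write $m=m_n$ and $g_j=1-\sigma_j+\Delta_j$. Call a point *pure* if
$$t=1,\qquad y^j=(a_ju_m,[v_j]_m),\qquad|a_j|\le1,\quad|v_j|\le1\quad(j\ge1).$$
Its levels lie in $D$, so by (13) it is within $1/10$ of $b$. Let $K_n$ be the convex set of pure points with
$$|v_j-g_ju_0|\le6\mu_j\quad(j\le n),\qquad a_{n+1}=g_{n+1}.$$
We claim that
$$\operatorname{dist}(V_kx,K_n)\le\eta_n\quad(x\in K_n,\ k_n\le k\le10k_n),\qquad\text{where }\eta_n=o(\Delta_n).\tag{16}$$

First consider $R_j$ at a pure point satisfying
$$a_j\ge g_j-\Delta_j/2,\qquad a_{j+1}\ge g_{j+1}-\Delta_{j+1}/2.\tag{17}$$
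Then $(1-\Delta_j/2)a_j\ge1-\sigma_j$ and $(1-\sigma_{j+1})a_{j+1}\ge1-\sigma_j/2$. Hence both functions $p$ in (15) are at most $2^{-m}$, and $\Psi_j+\Psi_j^+=g_j\zeta_m$. So $R_j$ lowers $t$ by at most $2^{-m}$ and acts on the levels by
$$v_j\mapsto(1-2\varepsilon_j)g_ju_0+\varepsilon_jv_j,\qquad(a_j,a_{j+1},v_{j+1})\mapsto(1-\varepsilon_j)(a_j,a_{j+1},v_{j+1}).\tag{18}$$

Now follow $x\in K_n$ through the factors of $V_k$, resetting $t$ to $1$ after each factor. As long as (17) holds during the $R_j$-blocks, the orbit stays pure. By nonexpansiveness, the resets change its final value by at most $2k_n2^{-m}$.

The blocks act in the order
$$U_n,\ M_n,\ R_n,\ U_{n-1},\ M_{n-1},\ R_{n-1},\ \dots,\ U_1,\ M_1,\ R_1.$$
We track them using (12) and the bound $\prod(1-\beta_i)\le\exp(-\Lambda)$ for a block of weight $\Lambda$.

*The $U$-blocks.* After the $U_n$-block, $|v_j-g_ju_m|\le7\mu_j$ for all $j\le n$. A later $U_l$-block has $l<n$ and fixes $u_m$. It therefore preserves this estimate for $j\le l$, and it does not act on higher levels.

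*The $M_j$-block.* This block moves $v_j$ by at most $\varepsilon_j\Lambda_j\le\mu_j$. It repeatedly averages $a_j$ with numbers $(1-\varepsilon_j)\langle v_j,u_m\rangle$, all within $9\mu_j$ of $g_j$. The initial value retains weight at most $\mu_j$. At the end, $|a_j-g_j|\le11\mu_j$.

*The $R_j$-block.* By (18), this block moves each of $a_j,a_{j+1},v_{j+1}$ by at most $\mu_{j+1}$. By downward induction on $j$, starting from $a_{n+1}=g_{n+1}$, we have throughout the block
$$|a_j-g_j|\le12\mu_j,\qquad|a_{j+1}-g_{j+1}|\le13\mu_{j+1}.$$
This justifies (17) at every step. The block averages $v_j$ with vectors within $3\varepsilon_j\le3\mu_j$ of $g_ju_0$. So it ends with $|v_j-g_ju_0|\le5\mu_j$.

Afterwards only the $R_{j-1}$-block, if there is one, changes $v_j$, and by at most $\mu_j$. The final point thus satisfies all the conditions defining $K_n$, except that $a_{n+1}$ has moved by at most $\mu_{n+1}$. Restoring it costs at most $\sqrt{2w_{n+1}}\,\mu_{n+1}$ in norm. This proves (16), with
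$$\eta_n=2^{1-n}\Delta_n+\sqrt{2w_{n+1}}\,\mu_{n+1}.$$

**Step 3: the step sizes.** In general, put $\hat\tau_k=\max\{1/(k+1),\Delta_n\}$ for $k_n\le k<k_{n+1}$, using $n=1$ also for $k<k_1$.

If $\inf\alpha_i>0$, then $k_n\le10k_{n-1}+O(1/\Delta_n)$. Since $\Delta_n=4^{-8}\Delta_{n-1}$, the products $k_n\Delta_n$ are bounded. In this case put $\hat\tau_k=1/(k+1)$.

With either choice,
$$\theta_n:=\max_{k_n\le k\le10k_n}\eta_n/\hat\tau_k\longrightarrow0.$$

**Step 4: the iterates.** Consider the convex function $\chi(x)=(\operatorname{dist}(x,K_n)-\frac1{10})_+$. It satisfies
$$\chi(x)\le\|x-b\|\le\chi(x)+\tfrac15.$$
Let $k_n\le k\le10k_n$. By (16) and nonexpansiveness, $\chi(V_kx)\le\chi(x)+\eta_n$ for every $x$. Since $(I-\varpi_kF)x=(1-\varpi_k)x+\varpi_kb$, the same bound holds for $S_k$.

For (3) and (4), it follows that $\chi(x_k)\le(1-\tau_k)\chi(x_k)+\eta_n$. Hence $\|x_k-b\|\le\frac15+\theta_n$.

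For (5), we have
$$\chi(x_{k+1})\le(1-\tau_k)\chi(x_k)+\tau_k\theta_n,\qquad\prod_{k=k_n}^{10k_n-1}(1-\tau_k)\le\frac1{10}.$$
Also, $V_k0=0$ gives
$$(\|x_{k+1}\|-\|b\|)_+\le(1-\tau_k)(\|x_k\|-\|b\|)_+,$$
so $\limsup\|x_k\|\le\|b\|$. Therefore
$$\limsup_n\|x_{10k_n}-b\|\le\frac15+\frac{2\|b\|}{10}<\frac12.$$

In all three cases, the coordinate $t$ of $x_k$ exceeds $1/2$ infinitely often. By (a), this excludes weak convergence to a point of $\mathcal F$. ∎

The data in Theorem 3.1 satisfy (H), with $\varrho=1/2$ and $\nu=\upsilon=3/4$. Choose $\tau_k=\hat\tau_k$, $\iota_k=1/2$ and $\varpi_k=2^{-k}\tau_k$. Then all parameter conditions of both theorems of [1] hold. Their residual conditions also hold, because $G=I$, $\tau_k\to0$ and the iterates are bounded.

Thus, **for a given sequence $\{\alpha_i\}\subset(0,1)$, each convergence theorem of [1] holds for all admissible data in $X_0$ if and only if $\sum\alpha_i<\infty$.**

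**Theorem 3.2.** *Assume (H), (C1), (C2) and (C4), and let $\{\alpha_i\}\subset(0,1)$ be arbitrary. Suppose that either*

(i) *$X$ is uniformly smooth and uniformly convex, or*

(ii) *$X$ has a weakly continuous duality map.*

*If the sequence (5) satisfies (6), then it converges strongly to the point $x^\dagger$ of Lemma 2.2.*

*Proof.* Write $z=x^\dagger$ and $d_k=\|x_k-z\|$. By [1, Lemma 2.12], $F$ is Lipschitz, and $I-\varpi_kF$ has Lipschitz constant at most $1-\kappa\varpi_k$ for a fixed $\kappa>0$. Consequently
$$d_{k+1}\le\max\{d_k,\ \|Fz\|/\kappa,\ \|f(z)-z\|/(1-\varrho)\},$$
so the iterates are bounded. For a constant $M$, Lemma 2.1 gives
$$\Phi(d_{k+1})\le(1-(1-\varrho)\tau_k)\Phi(d_k)+\tau_k\gamma_k+M\varpi_k,$$
where $\gamma_k=\langle f(z)-z,J_\varphi(x_{k+1}-z)\rangle$.

If $\varpi_k=o(\tau_k)$, we absorb the last term into $\tau_k\gamma_k$. If $\sum\varpi_k<\infty$, we add $M\sum_{i\ge k}\varpi_i$ to $\Phi(d_k)$. By Lemma 2.3, it is then enough to show $\limsup\gamma_k\le0$ along every subsequence on which $\liminf(d_{k+1}-d_k)\ge0$. All limits below are taken along such a subsequence, which we refine freely.

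By (6) and (C4),
$$x_{k+1}=\theta_kx_k+(1-\theta_k)V_kx_k+o(1),\qquad\theta_k=\tau_k+(1-\tau_k)\iota_k.\tag{19}$$
We may assume that $d_k\to\rho$ and $\theta_k\to\theta\in(0,1)$.

Call a pair of sequences *tight* if both have limiting distance $\rho$ from $z$, and so does some fixed proper convex combination of them. Put $v_k^i=T^i\cdots T^kx_k$. By (19), the pair $(x_k,v_k^1)$ is tight. Moreover,
$$\|v_k^1-z\|\le\|v_k^i-z\|\le d_k,\qquad v_k^i=(1-\alpha_i)v_k^{i+1}+\alpha_iT_iv_k^{i+1}.$$
Hence $(v_k^{i+1},T_iv_k^{i+1})$ is tight for each fixed $i$.

(i) By uniform convexity, the difference of a tight pair tends to zero. Induction gives $x_k-v_k^i\to0$ and $x_k-T_ix_k\to0$ for every $i$. Hence $x_k-\bar Tx_k\to0$, and $x_{k+1}-x_k\to0$ by (19). Lemma 2.2 yields $\limsup\gamma_k\le0$.

(ii) By a diagonal argument, assume that all the sequences above converge weakly. If a tight pair has weak limits $a,a'$, then Lemma 2.1 and convexity give, for some $s\in(0,1)$,
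$$\Phi(\|sa+(1-s)a'-z\|)\ge s\Phi(\|a-z\|)+(1-s)\Phi(\|a'-z\|).$$
Since $\Phi(\|\cdot\|)$ is strictly convex, $a=a'$. Thus $x_k$, $v_k^i$ and $T_iv_k^{i+1}$ have a common weak limit $w$, and $x_{k+1}\rightharpoonup w$ by (19).

Put $r=\Phi(\rho)-\Phi(\|w-z\|)$. Lemma 2.1 gives
$$r+\Phi(\|T_iw-w\|)=\limsup\Phi(\|T_iv_k^{i+1}-T_iw\|)\le\limsup\Phi(\|v_k^{i+1}-w\|)=r.$$
So $T_iw=w$. The same argument with $x_k$ and $Gx_k$ gives $Gw=w$. Therefore $w\in\mathcal F$, and
$$\gamma_k\to\langle f(z)-z,J_\varphi(w-z)\rangle\le0.\qquad∎$$

## References

[1] The source paper, on implicit and explicit algorithms for a general system of variational inequalities with a hierarchical variational inequality constraint for an infinite family of nonexpansive mappings.

[2] R. E. Bruck, Properties of fixed-point sets of nonexpansive mappings in Banach spaces, Trans. Amer. Math. Soc. 179 (1973), 251–262.

[3] R. E. Bruck, S. Reich, Nonexpansive projections and resolvents of accretive operators in Banach spaces, Houston J. Math. 3 (1977), 459–470.

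[4] N. Buong, N. T. H. Phuong, Strong convergence to solutions for a class of variational inequalities in Banach spaces by implicit iteration methods, J. Optim. Theory Appl. 159 (2013), 399–411.

[5] R. Deville, G. Godefroy, V. Zizler, Smoothness and Renormings in Banach Spaces, Longman, 1993.

[6] T.-C. Lim, H.-K. Xu, Fixed point theorems for asymptotically nonexpansive mappings, Nonlinear Anal. 22 (1994), 1345–1355.

[7] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008), 899–912.

[8] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012), 742–750.

[9] K. Shimoji, W. Takahashi, Strong convergence to common fixed points of infinite nonexpansive mappings and applications, Taiwanese J. Math. 5 (2001), 387–404.

[10] H.-K. Xu, Inequalities in Banach spaces with applications, Nonlinear Anal. 16 (1991), 1127–1138.

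[11] H.-K. Xu, Viscosity approximation methods for nonexpansive mappings, J. Math. Anal. Appl. 298 (2004), 279–291.

[12] Strong viscosity convergence and weight-dependent rates for countable W-mapping systems, arXiv:2612.42517.
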